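\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\e}{{\rm e}}
\newcommand{\OO}{{\rm O}}
\newcommand{\cT}{\mathcal T}
\newcommand{\cS}{\mathcal S}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cP}{\mathcal P}
\newcommand{\cM}{\mathcal M}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cY}{\mathcal Y}
\newcommand{\bD}{{\bf D}}
\newcommand{\bC}{{\bf C}}
\newcommand{\bW}{{\bf W}}
\newcommand{\bp}{{\bf p}}
\newcommand{\bq}{{\bf q}}
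\newcommand{\tr}{\operatorname{trace}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Aut}{\operatorname{Aut}}

\title{Optimal Polynomial Norms for Tensor Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how well the spectral norm of a random tensor can be approximated by a norm whose $d$-th power is a polynomial. For every degree, order and size, the optimum is attained up to a constant factor by one colored Brauer diagram, the Cayley graph of a finite reflection group. The constant does not depend on the size. For a random unit $n\times n\times n$ tensor, the norm $\|\cdot\|_\#$ of Tokcan, Gryak, Najarian and Derksen is of order $n^{-1/4}$, and the Schatten norms of the flattenings are at best of order $n^{-1/2}$. We show that a norm of degree 24 is of order $n^{-7/12}$, and that no polynomial norm of any fixed degree has a better exponent. We also find the best exponent for tensors of every higher order, and an exactly optimal norm of degree 4 for 3-way tensors.
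\end{abstract}

\section{Introduction}
The spectral norm of a multi-way array measures the strength of its best rank 1 component. For a matrix it is the limit of the Schatten norms, whose even powers are polynomials in the entries. For tensors of order 3 or more it is NP-hard to compute (\cite{HL}). Tokcan, Gryak, Najarian and Derksen \cite{TGND} proposed to replace it by norms that are built from invariant polynomials. They expressed two norms of degree 4 on 3-way tensors, $\|\cdot\|_{\sigma,4}$ and $\|\cdot\|_\#$, in terms of colored Brauer diagrams. They then proved that $\|\cdot\|_\#$ is the better approximation, in the sense that its fourth power has the smaller average over the unit sphere.

We will replace this comparison of two norms by an optimization over all polynomial norms of a given degree. The tools are classical invariant theory and the foldings of finite reflection groups. Section~\ref{sec:diagrams} recalls colored Brauer diagrams and shows how to isolate one diagram from a linear combination. In Section~\ref{sec:reflection} we study the norms that come from reflection groups and estimate their expected values. In Section~\ref{sec:convex} we prove that every invariant polynomial norm dominates one of them, up to a constant (Theorem~\ref{thm:domination}).

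The main result is a formula, up to a constant factor, for the best approximation in each degree (Theorem~\ref{thm:main}). We evaluate it for 3-way tensors in Subsection~\ref{sub:three} and for higher orders in Subsection~\ref{sub:higher}. In Subsection~\ref{sub:four} we solve the problem exactly in the setting of \cite{TGND}, that is, for 3-way tensors and degree 4.

\subsection{Notation and Preliminaries}
A tensor of \emph{order} $k$ and \emph{size} $\bp=(p_1,\dots,p_k)$ is an element of $\R^{p_1\times\cdots\times p_k}$. Padding with zeros lets us regard it as a tensor of any larger size. We write $\cS\cdot\cT$ for the inner product, $\|\cT\|$ for the Frobenius norm, and $\cT_{(i)}$ for the flattening whose rows are indexed by mode $i$. The \emph{spectral norm} $\|\cT\|_\sigma$ is the largest inner product of $\cT$ with a rank 1 unit tensor. \emph{Invariant} always means invariant under $H=\OO_{p_1}(\R)\times\cdots\times\OO_{p_k}(\R)$.

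Throughout, $d$ is a positive even integer and a \emph{form} is a homogeneous polynomial. A norm $\|\cdot\|_X$ has \emph{degree $d$} if $\|\cdot\|_X^d$ is a form of degree $d$. A norm or form is \emph{normalized} if it equals 1 on all rank 1 unit tensors. Following \cite{TGND}, a normalized norm is \emph{spectral-like} if it is less than 1 on all other unit tensors.

Inside an expectation, $\cT$ is uniformly distributed on the unit sphere, and $\cG$ has independent standard Gaussian entries. We study
\begin{equation}
\mu_d(\bp)=\inf\left\{\big(\EE\|\cT\|_X^d\big)^{1/d}\ :\ \|\cdot\|_X\text{ is a normalized norm of degree }d\right\}.
\end{equation}
The competing norms need not be invariant or spectral-like, and they may depend on $\bp$ in any way.

We write $A\asymp B$ if $A/B$ lies between two positive constants that depend only on $d$ and $k$. Every norm satisfies $(\EE\|\cG\|_X^d)^{1/d}\le C_d\,\EE\|\cG\|_X$, where $C_d$ depends only on $d$ (\cite[Corollary 3.2]{LT}). Since the length and the direction of $\cG$ are independent, it follows that
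\begin{equation}\label{eq:moments}
\big(\EE\|\cT\|_X^m\big)^{1/m}\asymp\frac{(\EE\|\cG\|_X^{m'})^{1/m'}}{\sqrt{p_1\cdots p_k}}\qquad(1\le m,m'\le d).
\end{equation}

A \emph{block} of a tensor is obtained by setting all entries outside a product set $I_1\times\cdots\times I_k$ equal to zero.

\begin{lemma}\label{lem:block}
Let $f$ be a convex invariant form of degree $d$. Then $f^{1/d}$ is a seminorm, and $f(\cB)\le f(\cT)$ for every block $\cB$ of $\cT$. If $f$ is normalized, then $f^{1/d}\ge\|\cdot\|_\sigma$, so $f^{1/d}$ is a norm.
\end{lemma}
\begin{proof}
The function $f$ is even and convex with $f(0)=0$. So it is nonnegative, the set $\{f\le1\}$ is convex and symmetric, and $f^{1/d}$ is the gauge of this set. The block $\cB$ is the average of the $2^k$ tensors obtained from $\cT$ by changing, or not changing, the signs outside $I_i$ in each mode $i$. This gives $f(\cB)\le f(\cT)$. For the last claim, rotate $\cT$ so that one entry equals $\|\cT\|_\sigma$, and let $\cB$ consist of that entry.
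\end{proof}

Averaging $\|\cdot\|_X^d$ over $H$ preserves convexity, normalization and the expected value. Hence $\mu_d(\bp)$ is also the infimum over invariant norms.

\subsection{Approximations of the spectral norm}
Any norm can be approximated by polynomial norms if the degree is allowed to grow; see \cite{AKH}, and see \cite{Barvinok} for approximation by forms that need not be convex. In particular, the norms $\|\cdot\|_{\sigma,d}$ of \cite{TGND} converge to the spectral norm. Dartois and McKenna \cite{DM} used these moments, with large $d$, to bound the spectral norm of random tensors. For computation, however, one wants the degree to stay fixed as the size grows. The norm $\|\cdot\|_\#$ was applied to denoising in \cite{GND}, where it is noted that no analogue was known for order 4.

For $n\times n\times n$ tensors and fixed degree, the known norms compare as follows with the \emph{permutohedron norm} $\|\cdot\|_\Pi$ of Subsection~\ref{sub:perm}. The last column is from \cite{TS}.
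$$
\begin{array}{|c||c|c|c|c||c|}\hline
\text{norm}&\|\cdot\|_{\sigma,d}&\|\cdot\|_\#&\text{Schatten norm of a flattening}&\|\cdot\|_\Pi&\|\cdot\|_\sigma\\ \hline
\text{degree}&d&4&d&24&\\ \hline
\text{order of }\EE\|\cT\|_X&1&n^{-1/4}&n^{-1/2+1/d}&n^{-7/12}&n^{-1}\\ \hline
\end{array}
$$
We will prove that
\begin{equation}\label{eq:intro}
\mu_d(n,n,n)\asymp
\begin{cases}
n^{-1/2+1/d}&\text{if $d=4$ or $d\equiv2\pmod 4$},\\
n^{-1/2}&\text{if $4\mid d$, $d\ge8$ and $24\nmid d$},\\
n^{-7/12}&\text{if $24\mid d$}.
\end{cases}
\end{equation}
Thus degree 24 is the first degree that beats the flattenings by a power of $n$, and no higher degree improves the exponent. The sum-of-squares method certifies the smaller bound $n^{-3/4}$, up to logarithmic factors, for a random unit tensor (\cite{HSS}). That certificate is not a polynomial norm, and \eqref{eq:intro} shows that no polynomial norm of fixed degree can match it.

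\subsection{Reflection groups and tensor invariants}
The construction of norms from finite reflection groups by repeated use of the Cauchy--Schwarz inequality is due to Conlon and Lee \cite{CL}. Proposition~\ref{prop:norm} is an instance of their construction for hypergraphs. The same diagrams occur in quantum information (\cite{GHK}). Gadde and Jain \cite{GJ} showed that they are exactly the connected diagrams satisfying a sufficient condition for entanglement monotonicity called edge-convexity.

Our estimate for the expected value (Theorem~\ref{thm:wick}) is modeled on the bound for pairings that Buchholz \cite{Buchholz} proved for Schatten norms. Proposition~\ref{prop:single}, an auxiliary step about a single diagram, adapts three ideas from the theory of graph norms: the H\"older inequality of Hatami \cite{Hatami}, the transitivity theorem of Sidorenko \cite{Sidorenko}, and the Hessian test of Lee and Sch\"ulke \cite{LS}. Its last step is the characterization of Coxeter groups by foldings, which goes back to Tits.

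These works consider one graph at a time. A general invariant norm is a combination of diagrams whose coefficients may be negative and may depend on the size, so its leading terms could cancel. The main point of this paper is that convexity rules out any gain in the exponent from such cancellation.

\section{Colored Brauer diagrams}\label{sec:diagrams}
\subsection{Invariants and morphisms}
A \emph{colored Brauer diagram} $\bD$, or simply a \emph{diagram}, is a nonempty finite vertex set with $k$ perfect matchings, colored $1,\dots,k$. The neighbor of $x$ in color $i$ is denoted by $xs_i$. If a tensor $\cT_x$ of size $\bp$ is placed at each vertex $x$, then contraction along the edges gives
\begin{equation}
\cM_\bD\big((\cT_x)_x\big)=\sum_\iota\prod_x(\cT_x)_{\iota(x,1),\dots,\iota(x,k)}.
\end{equation}
Here $\iota$ runs over all labelings with $\iota(x,i)=\iota(xs_i,i)\in\{1,\dots,p_i\}$. Placing the same tensor $\cT$ at all $d$ vertices gives a normalized invariant form $\cP_\bD(\cT)$ of degree $d$. It is defined in every size and is unchanged by padding with zeros.

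By the First Fundamental Theorem for the orthogonal group (\cite{GW}), every invariant form of degree $d$ can be written as
\begin{equation}\label{eq:f}
f=\sum_\bD c_\bD\cP_\bD,
\end{equation}
where the sum is over the isomorphism classes of diagrams with $d$ vertices. This is worked out for $k=3$ in \cite[Section 3.1]{TGND}, and the argument is the same for all $k$.

The \emph{Kronecker product} $\cS\boxtimes\cT$ is the outer product in which mode $i$ of $\cS$ is merged with mode $i$ of $\cT$, for every $i$. It satisfies
\begin{equation}\label{eq:mult}
\cM_\bD\big((\cS_x\boxtimes\cT_x)_x\big)=\cM_\bD\big((\cS_x)_x\big)\,\cM_\bD\big((\cT_x)_x\big).
\end{equation}

\begin{definition}
A \emph{morphism} $\phi:\bD'\to\bD$ is a map of vertex sets such that $\phi(ys_i)\in\{\phi(y),\phi(y)s_i\}$ for all $y$ and $i$.
\end{definition}

So a morphism either collapses an edge or sends it to an edge of the same color. Morphisms do not increase distances, and the bijective morphisms are the isomorphisms. An automorphism of a connected diagram is determined by the image of one vertex.

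Suppose that $\bD$ has $d$ vertices. Number the edges of each color from $1$ to $d/2$, and let $\nu_i(x)$ be the number of the edge of color $i$ at $x$. Define the rank 1 unit tensor $\cE_x=\e_{\nu_1(x)}\otimes\cdots\otimes\e_{\nu_k(x)}$. For any map $\phi$ from the vertices of $\bD'$ to those of $\bD$ we have
\begin{equation}\label{eq:marker}
\cM_{\bD'}\big((\cE_{\phi(y)})_y\big)=\begin{cases}1&\text{if $\phi$ is a morphism},\\0&\text{otherwise}.\end{cases}
\end{equation}

\subsection{Isolating a diagram}
\begin{lemma}\label{lem:isolate}
Let $f$ be as in \eqref{eq:f}.
\begin{enumerate}
\item If $f$ vanishes in size $(d/2,\dots,d/2)$, then all $c_\bD$ are zero.
\item If $f$ is convex in size $\frac d2\bq$, then for each $\bD$ and all tensors $\cT_x$ of size $\bq$ we have
\begin{equation}\label{eq:isolate}
|c_\bD|\,\big|\cM_\bD\big((\cT_x)_x\big)\big|\le d^d\prod_xf(\cT_x)^{1/d}.
\end{equation}
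\end{enumerate}
\end{lemma}
\begin{proof}
Let $\tilde f$ be the symmetric multilinear form whose restriction to the diagonal is $f$. It is obtained by averaging each $\cM_{\bD'}$ over the $d!$ ways of placing the arguments on the vertices of $\bD'$. Take the arguments $\cT_x\boxtimes\cE_x$, indexed by the vertices of $\bD$. By \eqref{eq:mult} and \eqref{eq:marker}, only the isomorphisms $\bD'\to\bD$ contribute. Therefore
\begin{equation}\label{eq:polar}
\tilde f\big((\cT_x\boxtimes\cE_x)_x\big)=\frac{|\Aut\bD|}{d!}\,c_\bD\,\cM_\bD\big((\cT_x)_x\big).
\end{equation}
Taking each $\cT_x$ to be the scalar 1 proves the first claim.

If $f$ is convex, then $f^{1/d}$ is a seminorm. The polarization formula
$$\tilde f(\cS_1,\dots,\cS_d)=\frac1{2^dd!}\sum_{\varepsilon\in\{\pm1\}^d}\varepsilon_1\cdots\varepsilon_d\,f(\varepsilon_1\cS_1+\cdots+\varepsilon_d\cS_d)$$
shows that $|\tilde f(\cS_1,\dots,\cS_d)|\le d^d/d!$ when $f(\cS_j)\le1$ for all $j$. By scaling, $|\tilde f(\cS_1,\dots,\cS_d)|\le\frac{d^d}{d!}\prod_jf(\cS_j)^{1/d}$ in general. Since $f(\cT_x\boxtimes\cE_x)=f(\cT_x)$, the second claim follows from \eqref{eq:polar}.
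\end{proof}

\section{Computations with reflection diagrams}\label{sec:reflection}
\subsection{Reflection diagrams and their norms}
We refer to \cite{BB} for the facts about Coxeter groups that are used below. The finite Coxeter groups are the finite real reflection groups.

\begin{definition}
Let $(W,S)$ be a finite Coxeter system, and let $s_1,\dots,s_k$ be a list of the elements of $S$, with repetitions allowed. The \emph{reflection diagram} $\bW$ has vertex set $W$, and its edges of color $i$ are the pairs $\{x,xs_i\}$. We write $m_{ij}$ for the order of $s_is_j$, so that $m_{ij}=1$ when $s_i=s_j$.
\end{definition}

Left multiplication by an element of $W$ is an automorphism of $\bW$. Let $\ell$ be the length function. For $s\in S$ put $L_s=\{x:\ell(sx)>\ell(x)\}$. Then $W$ is the disjoint union of the halves $L_s$ and $sL_s$. By the exchange property,
\begin{equation}\label{eq:wall}
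\text{every edge between $L_s$ and $sL_s$ has the form $\{x,sx\}$.}
\end{equation}
The \emph{folding} $\phi_s$ sends $x$ to the shorter of $x$ and $sx$. Each folding either fixes or shortens an element, and every $x\ne1$ is shortened by some folding. So the composite of all the $\phi_s$ shortens every $x\neq1$. By iterating this composite we find $g_1,\dots,g_m\in S$ with
\begin{equation}\label{eq:percolate}
\phi_{g_1}\circ\cdots\circ\phi_{g_m}(x)=1\quad\text{for all }x\in W.
\end{equation}

\begin{proposition}[cf.\ \cite{CL}]\label{prop:norm}
The function $\|\cT\|_\bW=\cP_\bW(\cT)^{1/|W|}$ is a normalized invariant norm of degree $|W|$.
\end{proposition}
\begin{proof}
Fix a finite set $\Omega$ of tensors, and choose an assignment $(\cT_x)_x$ with values in $\Omega$ that maximizes $|\cM_\bW|$. Let $s\in S$. Contracting the two halves separately gives $\cM_\bW((\cT_x)_x)=\cA\cdot\cB$, where the indices of $\cA$ and $\cB$ belong to the edges between the halves. By \eqref{eq:wall},
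$$\|\cA\|^2=\cM_\bW\big((\cT_{\phi_s(x)})_x\big)\quad\text{and}\quad\|\cB\|^2=\cM_\bW\big((\cT_{s\phi_s(x)})_x\big).$$
The Cauchy--Schwarz inequality shows that $(\cT_{\phi_s(x)})_x$ is again a maximizer, and its value is nonnegative. By \eqref{eq:percolate}, the maximum is therefore equal to $\cP_\bW(\cT)$ for some $\cT\in\Omega$.

Taking $|\Omega|=1$ gives $\cP_\bW\ge0$. Taking $|\Omega|=2$ and expanding by multilinearity shows that the set $\{\cP_\bW\le1\}$ is convex. Hence $\|\cdot\|_\bW$ is a seminorm and $\cP_\bW$ is convex. Now apply Lemma~\ref{lem:block}.
\end{proof}

\subsection{The expected value}
For a reflection diagram $\bW$ we define
\begin{equation}
\kappa_\bW(\bp)=\max_{1\le i\le k}\ \prod_{j=1}^kp_j^{1/(2m_{ij})}.
\end{equation}

\begin{theorem}\label{thm:wick}
We have $\kappa_\bW(\bp)^{|W|}\le\EE\|\cG\|_\bW^{|W|}\le(|W|-1)!!\,\kappa_\bW(\bp)^{|W|}$.
\end{theorem}
\begin{proof}
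For a perfect matching $\pi$ of $W$, let $c_j(\pi)$ be the number of cycles, including 2-cycles, in the overlay of $\pi$ with the edges of color $j$. Wick's formula gives
$$\EE\,\cP_\bW(\cG)=\sum_\pi\omega(\pi),\qquad\text{where }\omega(\pi)=\prod_jp_j^{c_j(\pi)}.$$
There are $(|W|-1)!!$ terms. The matching $\pi_i:x\mapsto xs_i$ has $c_j(\pi_i)=|W|/(2m_{ij})$. So it suffices to show that one of $\pi_1,\dots,\pi_k$ maximizes $\omega$.

Let $s\in S$ and let $L$ be either of the halves $L_s$ and $sL_s$. We define a perfect matching $\pi^L$ as follows. For each pair $\{x,y\}$ of $\pi$ inside $L$, take $\{x,y\}$ and $\{sx,sy\}$. For each $x\in L$ with $\pi(x)\notin L$, take $\{x,sx\}$.

Suppose that the overlay of $\pi$ with color $j$ has $a$ cycles inside $L$, $b$ cycles inside $sL$, and $c$ cycles that meet both halves. A cycle inside $L$ yields two cycles for $\pi^L$, namely itself and its mirror image. A cycle that meets both halves contains at least one maximal path inside $L$. By \eqref{eq:wall} and the definition of $\pi^L$, this path and its mirror image close up to a cycle for $\pi^L$. Thus $c_j(\pi^L)\ge2a+c$, and similarly $c_j(\pi^{sL})\ge2b+c$. It follows that
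$$\omega(\pi)^2\le\omega(\pi^L)\,\omega(\pi^{sL}).$$
In particular, if $\pi$ is a maximizer then so is $\pi^{L_s}$.

Start with any maximizer $\pi$. As $\pi(1)\neq1$, there is an $i$ with $\pi(1)\notin L_{s_i}$. After replacing $\pi$ by $\pi^{L_{s_i}}$ we may assume that $\pi(1)=s_i$. Keep this $i$ fixed and put $J(\pi)=\{x:\pi(x)=xs_i\}$. We claim that
\begin{equation}\label{eq:spread}
\phi_s^{-1}(J(\pi))\subseteq J(\pi^{L_s})\quad\text{for all }s\in S.
\end{equation}
To see this, let $x\in J(\pi)\cap L_s$. If $xs_i\in L_s$, then $\pi^{L_s}$ contains $\{x,xs_i\}$ and $\{sx,sxs_i\}$. Otherwise $xs_i=sx$ by \eqref{eq:wall}, and $\pi^{L_s}$ contains $\{x,sx\}$. In both cases $x$ and $sx$ belong to $J(\pi^{L_s})$, which proves \eqref{eq:spread}.

Now fold successively along $g_1,\dots,g_m$. Since $1\in J(\pi)$ at the start, \eqref{eq:percolate} and \eqref{eq:spread} show that we end with a maximizer for which $J=W$. This maximizer is $\pi_i$.
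\end{proof}

\begin{example}\label{ex:three}
Let $k=3$. The classification of finite Coxeter systems of rank at most 3 gives the following list of reflection diagrams, up to a permutation of the colors.
$$
\begin{array}{|c|c|c|c|}\hline
(m_{13},m_{12},m_{23})&\text{graph}&|W|&\kappa_\bW(n,n,n)\\ \hline\hline
(1,m,m),\ m\ge1&2m\text{-cycle}&2m&n^{1+1/(2m)}\\ \hline
(2,2,m),\ m\ge2&\text{prism over a $2m$-gon}&4m&n\\ \hline
(2,3,3)&\text{permutohedron}&24&n^{11/12}\\ \hline
(2,3,4)&\text{truncated cuboctahedron}&48&n^{11/12}\\ \hline
(2,3,5)&\text{truncated icosidodecahedron}&120&n^{11/12}\\ \hline
\end{array}
$$
In the first row, $\|\cT\|_\bW$ is the Schatten $2m$-norm of $\cT_{(2)}$. In the last three rows the maximum occurs at $i=1$, and the exponent is $\frac12+\frac16+\frac14$.
\end{example}

\subsection{The permutohedron norm and its complexity}\label{sub:perm}
For a 3-way tensor $\cT=(t_{ijl})$ put
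$$R_i(\cT)=\|\cT_{(i)}^{T}\cT_{(i)}\|^2\quad\text{and}\quad Q(\cT)=\sum t_{ijl}\,t_{ij'l'}\,t_{i'j'l}\,t_{i'jl'}.$$
These are the invariants of the four connected diagrams with 4 vertices, and $Q$ belongs to the tetrahedron. In this notation $\|\cdot\|_\#^4=(R_1+R_2+R_3+2Q)/5$. It is shown in \cite[Section 4.4]{TGND} that $R_i+Q\ge0$.

Let $\|\cdot\|_\Pi$ be the norm of the reflection diagram with $W=\Sigma_4$ and $s_i=(i\ \,i{+}1)$. To make it explicit, let $A_j=(t_{ijl})_{i,l}$ be the slices of $\cT$ in the second mode. The edge of color 2 at a permutation $x$ is determined by the ordered pair $(x(1),x(4))$, so we denote its index by $j_{x(1)x(4)}$. The edges of colors 1 and 3 form six squares. The square on which $\{x(1),x(2)\}=\{a,b\}$ and $\{x(3),x(4)\}=\{c,e\}$ contributes the factor
$$K_{ab|ce}=\tr\big(A_{j_{ac}}A_{j_{ae}}^TA_{j_{be}}A_{j_{bc}}^T\big).$$
Summing over the twelve indices $j_{ab}$ with $a\neq b$ gives
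\begin{equation}\label{eq:Pi}
\|\cT\|_\Pi^{24}=\sum K_{12|34}K_{13|24}K_{23|14}\,K_{14|23}K_{24|13}K_{34|12}.
\end{equation}

\begin{proposition}\label{prop:Pi}
The norm $\|\cdot\|_\Pi$ is spectral-like, and every tensor $\cT$ satisfies
$$\|\cT\|_\sigma\le\|\cT\|_\Pi\le\min_iR_i(\cT)^{1/4}\le5^{1/4}\|\cT\|_\#.$$
In size $n\times n\times n$ we have $(\EE\|\cT\|_\Pi^{24})^{1/24}\le3.1\,n^{-7/12}$, and $\|\cT\|_\Pi^{24}$ can be computed with $O(n^8)$ arithmetic operations and $O(n^6)$ memory.
\end{proposition}
\begin{proof}
The first inequality is Lemma~\ref{lem:block}, and the third follows from $R_i+Q\ge0$. For the second, contract the edges of color $i$ first. This leaves 12 copies of $\cT_{(i)}^T\cT_{(i)}$. The diagram has no parallel edges, so each remaining edge joins two different copies. Contracting two tensors along all edges between them creates no loop, and the Frobenius norm of the result is at most the product of the two norms. Hence $\|\cT\|_\Pi^{24}\le R_i(\cT)^6$. A unit tensor of rank $>1$ has a flattening of rank $>1$, and then $R_i(\cT)<1$ for that $i$. So the norm is spectral-like.

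Since $\EE\|\cG\|^{24}\ge n^{36}$, Theorem~\ref{thm:wick} gives $\EE\|\cT\|_\Pi^{24}\le23!!\,n^{22-36}$, and $(23!!)^{1/24}<3.1$.

The $n^4$ traces that occur in \eqref{eq:Pi} can be tabulated in time $O(n^6)$. The indices $j_{14},j_{24},j_{34}$ occur only in the first three factors. Summing over $j_{14}$ costs $O(n^7)$, and then summing over $j_{24}$ and $j_{34}$ costs $O(n^8)$. Both steps produce tensors of order 6. The last three factors are treated in the same way, with $j_{41},j_{42},j_{43}$. The final step is an inner product of two tensors of order 6.
\end{proof}

\section{Convex invariants}\label{sec:convex}
We call a diagram a \emph{multiple} of $\bW$ if it is a disjoint union of copies of $\bW$. If such a diagram $\bD$ has $d$ vertices, then $|W|$ divides $d$ and $\cP_\bD=\|\cdot\|_\bW^d$.

\subsection{A single diagram}
\begin{proposition}\label{prop:single}
If $\cP_\bD$ is convex in every size, then $\bD$ is a multiple of a reflection diagram.
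\end{proposition}
\begin{proof}
\emph{Step 1: the group $\Aut\bD$ is transitive on the vertices.} Apply \eqref{eq:isolate} with $f=\cP_\bD$ to the $m$-th Kronecker powers of the $\cT_x$. Taking $m$-th roots and letting $m\to\infty$ gives
$$\big|\cM_\bD\big((\cT_x)_x\big)\big|\le\prod_x\cP_\bD(\cT_x)^{1/d}.$$
Let $M_v(\cS,\cT)$ be the value of $\cM_\bD$ with $\cS$ at the vertex $v$ and $\cT$ at all other vertices. If $\cP_\bD(\cT)>0$, then
$$\cP_\bD(\cT)+\varepsilon M_v(\cS,\cT)\le\cP_\bD(\cT)^{1-1/d}\,\cP_\bD(\cT+\varepsilon\cS)^{1/d}\quad\text{for all }\varepsilon\in\R,$$
with equality at $\varepsilon=0$. The two sides have the same derivative at $0$, so $M_v(\cS,\cT)$ does not depend on $v$. This is a polynomial identity, and hence it holds for all $\cS$ and $\cT$.

Take $\cS=\cE_u$ and $\cT=\sum_{x\ne u}w_x\cE_x$, where the $w_x$ are variables. By \eqref{eq:marker}, the coefficient of $\prod_{x\ne u}w_x$ in $M_v(\cS,\cT)$ is the number of automorphisms that send $v$ to $u$. It is positive for $v=u$, and therefore for all $v$.

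It follows that $\bD$ is a disjoint union of copies of a connected diagram $\bC$ whose automorphism group is transitive. The function $|\cP_\bC|$ is convex, because it is a power, with exponent at least 2, of the seminorm $\cP_\bD^{1/d}$.

\emph{Step 2: every edge of $\bC$ admits a folding.} From now on the tensors $\cE_x$ are those of $\bC$. By \eqref{eq:marker},
$$F(w):=\cP_\bC\Big(\sum_xw_x\cE_x\Big)=\sum_{\phi}\prod_xw_{\phi(x)},$$
where $\phi$ runs over the morphisms $\bC\to\bC$. This polynomial is nonnegative on the orthant $w\ge0$, so it is convex there. Its Hessian is thus positive semi-definite on the closed orthant.

Fix a vertex $u$ and a color $i$, and put $v=us_i$. Let $\tau$ be the automorphism with $\tau(u)=v$. Then $\tau(v)=u$, so $\tau$ is an involution, and it has no fixed vertex. Let $\rho(x)$ be the distance from $x$ to the set $\{u,v\}$, and put $\Delta=\sum_x\rho(x)$. For $\lambda>0$, consider the point $w$ with $w_u=w_v=0$ and $w_x=\lambda^{\rho(x)}$ for all other $x$. Both $F$ and $w$ are fixed by $\tau$, so $\partial_u^2F(w)=\partial_v^2F(w)$. Positive semi-definiteness now gives
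$$\partial_u^2F(w)\ge\partial_u\partial_vF(w)\ge\lambda^\Delta,$$
where the last term is the contribution of the identity morphism. The left side equals $2\sum_\phi\lambda^{\sum_x\rho(\phi(x))}$, summed over the morphisms that take the value $u$ exactly twice and never take the value $v$. Letting $\lambda\to\infty$, we find such a morphism $\phi$ with
\begin{equation}\label{eq:far}
\sum_x\rho(\phi(x))\ge\sum_x\rho(x).
\end{equation}

If $\phi(a)=u$, then $\phi(as_i)\in\{u,v\}$, and so $\phi(as_i)=u$. We precompose $\phi$ with the automorphism that sends $u$ to $a$. This preserves \eqref{eq:far}, and now $\phi(u)=\phi(v)=u$. Since morphisms do not increase distances,
$$\rho(\phi(x))\le\dist(\phi(x),u)\le\rho(x)\quad\text{for all }x.$$
By \eqref{eq:far} these are equalities. So $\phi$ collapses no edge of a shortest path from $\{u,v\}$ to $x$. The image of such a path starts at $u$ and has the same sequence of colors. Hence $\phi(x)=x$ if $\rho(x)=\dist(x,u)$, and $\phi(x)=\tau(x)$ if $\rho(x)=\dist(x,v)$.

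Put $L=\{x:\dist(x,u)<\dist(x,v)\}$. If $x\in L$ is adjacent to $y\notin L$, then $\tau(y)=\phi(y)\in\{x,y\}$, because $\phi(x)=x$. As $\tau$ has no fixed vertex, we conclude that
\begin{equation}\label{eq:flip}
\text{every edge that leaves $L$ has the form }\{x,\tau(x)\}.
\end{equation}

\emph{Step 3: the exchange property.} The group $W=\Aut\bC$ acts simply transitively, so we may identify $x\in W$ with the vertex $x(u)$. Let $s_i\in W$ be the involution $\tau$ that belongs to the color $i$, and put $S=\{s_1,\dots,s_k\}$. Then the edges of color $i$ are the pairs $\{x,xs_i\}$, the set $S$ generates $W$, and $\dist(x,y)=\ell(x^{-1}y)$.

Suppose that $x=g_1\cdots g_m$ is a reduced word in $S$ and that $\ell(s_ix)\le\ell(x)$. Then $1\in L$ and $x\notin L$, where $L$ is the set that belongs to the color $i$. Applying \eqref{eq:flip} to the path $1,g_1,g_1g_2,\dots,x$ gives $s_ig_1\cdots g_{j-1}=g_1\cdots g_j$ for some $j$. So $s_ix$ is obtained from the word by deleting $g_j$. A group generated by involutions with this exchange property is a Coxeter group on those generators (\cite[Theorem 1.5.1]{BB}). Thus $\bC$ is a reflection diagram.
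\end{proof}

\subsection{Linear combinations of diagrams}
\begin{proposition}\label{prop:stable}
Suppose that $f=\sum_\bD c_\bD\cP_\bD$ is convex in every size and that not all $c_\bD$ are zero. Then $c_\bD>0$ for some multiple $\bD$ of a reflection diagram.
\end{proposition}
\begin{proof}
The forms $\cP_\bD$ are linearly independent by Lemma~\ref{lem:isolate}. So there is a tensor $\cA$ for which the numbers $|\cP_\bD(\cA)|$ are nonzero and pairwise distinct. Among the diagrams with $c_\bD\ne0$, let $\bD$ be the one for which this number is largest. By \eqref{eq:mult}, for every tensor $\cT$,
$$\frac{f(\cA^{\boxtimes2m}\boxtimes\cT)}{\cP_\bD(\cA)^{2m}}=\sum_{\bD'}c_{\bD'}\left(\frac{\cP_{\bD'}(\cA)}{\cP_\bD(\cA)}\right)^{2m}\cP_{\bD'}(\cT)\ \longrightarrow\ c_\bD\cP_\bD(\cT)\qquad(m\to\infty).$$
The left side is a convex function of $\cT$, so $c_\bD\cP_\bD$ is convex in every size. It is then nonnegative, which forces $c_\bD>0$. Now apply Proposition~\ref{prop:single}.
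\end{proof}

The next lemma replaces convexity in every size by convexity in one size.

\begin{lemma}\label{lem:compact}
There are an integer $N\ge d$ and a number $\eta>0$, depending only on $d$ and $k$, with the following property. If $f=\sum_\bD c_\bD\cP_\bD$ is normalized and convex in size $(N,\dots,N)$, then $|c_\bD|\ge\eta$ for some multiple $\bD$ of a reflection diagram.
\end{lemma}
\begin{proof}
Suppose not. Then for each $N\ge d$ there is a normalized $f_N$ that is convex in size $(N,\dots,N)$ and has $|c_\bD|<1/N$ for all multiples of reflection diagrams. Normalization means that $\sum_\bD c_\bD=1$, so $\sum_\bD|c_\bD|\ge1$. Divide $f_N$ by $\sum_\bD|c_\bD|$ and pass to a subsequence along which the finitely many coefficients converge. The limit has a nonzero coefficient vector and is convex in every size. Its coefficients vanish on all multiples of reflection diagrams. This contradicts Proposition~\ref{prop:stable}.
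\end{proof}

\begin{theorem}\label{thm:domination}
There is a constant $c=c(d,k)>0$ with the following property. For every size $\bp$ and every normalized invariant norm $\|\cdot\|_X$ of degree $d$ in that size, there is a reflection diagram $\bW$ such that $|W|$ divides $d$ and
$$\|\cT\|_X\ge c\,\|\cT\|_\bW\quad\text{for all tensors $\cT$ of size }\bp.$$
\end{theorem}
\begin{proof}
Choose $N$ and $\eta\le1$ so that Lemma~\ref{lem:compact} holds for all orders $1,\dots,k$. Call the mode $j$ \emph{large} if $p_j\ge N$. Put $q_j=\lfloor2p_j/d\rfloor$ for the large modes and $q_j=1$ for the others. We first find $\bW$ such that
\begin{equation}\label{eq:small}
\|\cB\|_\bW\le d\,\eta^{-1/d}\,\|\cB\|_X\quad\text{for all $\cB$ of size }\bq.
\end{equation}
If no mode is large, then $\bq=(1,\dots,1)$ and we take $|W|=2$.

Otherwise, restrict $\|\cdot\|_X^d$ to the tensors that are supported on the index 1 in each mode that is not large. This gives a normalized convex invariant form in the large modes, which we expand as in \eqref{eq:f}. By Lemma~\ref{lem:compact}, some multiple $\bD$ of a reflection diagram $\bW$ has $|c_\bD|\ge\eta$. Since $\frac d2q_j\le p_j$ in the large modes, we may apply \eqref{eq:isolate} with all $\cT_x$ equal to $\cB$. This gives \eqref{eq:small}. So far $\bW$ has colors only for the large modes. We assign an arbitrary element of $S$ to each of the other modes, which does not change $\|\cdot\|_\bW$ in size $\bq$.

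In every mode we have $\lceil p_j/q_j\rceil\le N$. So a tensor $\cT$ of size $\bp$ is a sum of at most $N^k$ blocks $\cB$, each of which has size $\bq$ after a permutation of the indices in each mode. Both norms are invariant, and $\|\cB\|_X\le\|\cT\|_X$ by Lemma~\ref{lem:block}. The triangle inequality for $\|\cdot\|_\bW$ and \eqref{eq:small} now give $\|\cT\|_\bW\le N^kd\,\eta^{-1/d}\|\cT\|_X$.
\end{proof}

\section{Approximations of the Spectral Norm}
\subsection{The best approximation of a given degree}
\begin{theorem}\label{thm:main}
For every order $k$, every even degree $d$ and every size $\bp$ we have
\begin{equation}\label{eq:main}
\mu_d(\bp)\ \asymp\ \frac1{\sqrt{p_1\cdots p_k}}\ \min_{\bW}\ \max_{1\le i\le k}\ \prod_{j=1}^kp_j^{1/(2m_{ij})},
\end{equation}
where the minimum is over the reflection diagrams for which $|W|$ divides $d$. For a minimizing diagram, the norm $\|\cdot\|_\bW$ is optimal up to a constant factor. The same statements hold if $(\EE\|\cT\|_X^d)^{1/d}$ is replaced by $\EE\|\cT\|_X$ in the definition of $\mu_d$.
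\end{theorem}
\begin{proof}
If $|W|$ divides $d$, then $\|\cdot\|_\bW$ is a normalized norm of degree $d$. By Theorem~\ref{thm:wick} and \eqref{eq:moments},
$$\big(\EE\|\cT\|_\bW^d\big)^{1/d}\asymp\frac{\kappa_\bW(\bp)}{\sqrt{p_1\cdots p_k}}.$$
This proves the upper bound. For the lower bound it suffices to consider invariant norms. By Theorem~\ref{thm:domination}, each of them is at least $c\|\cdot\|_\bW$ for one of these diagrams $\bW$. The last statement follows from \eqref{eq:moments}.
\end{proof}

\subsection{The approximation for 3-way tensors}\label{sub:three}
\begin{theorem}\label{thm:three}
The value of $\mu_d(n,n,n)$ is given by \eqref{eq:intro}. In the three cases it is attained, up to a constant factor, by the Schatten $d$-norm of a flattening, by the norm of the prism with $d$ vertices, and by $\|\cdot\|_\Pi$, respectively.
\end{theorem}
\begin{proof}
We apply Theorem~\ref{thm:main} to the list in Example~\ref{ex:three}. If $d=4$ or $d\equiv2\pmod4$, then $|W|$ divides $d$ only for cycles, and the longest cycle is best. If $4\mid d$ and $d\ge8$, then the prism with $m=d/4$ is available, and it is better than all cycles. The three remaining groups have orders divisible by 24 and share the value $n^{11/12}$. Dividing by $n^{3/2}$ gives \eqref{eq:intro}.
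\end{proof}

The average case also gives a lower bound for the worst case.

\begin{corollary}\label{cor:distortion}
Suppose that a norm of degree $d$ on $\R^{n\times n\times n}$ satisfies $\|\cdot\|_\sigma\le\|\cdot\|_X\le K\|\cdot\|_\sigma$. Then $K\ge c_d\,n^{5/12}$, where $c_d>0$ depends only on $d$.
\end{corollary}
\begin{proof}
Averaging $\|\cdot\|_X^d$ over $H$ preserves both inequalities. The averaged norm takes a constant value $\lambda\ge1$ on the rank 1 unit tensors. Applying Theorem~\ref{thm:three} and \eqref{eq:moments} to $\|\cdot\|_X/\lambda$ gives $\EE\|\cT\|_X\ge c\,n^{-7/12}$ with $c=c(d)>0$. On the other hand, $\EE\|\cT\|_\sigma=O(1/n)$ by \cite{TS}.
\end{proof}

\subsection{The approximation for higher order tensors}\label{sub:higher}
By Theorem~\ref{thm:main}, there is a rational number $\gamma(k,d)$ such that $\mu_d(n,\dots,n)\asymp n^{-\gamma(k,d)}$. The Schatten norms of a balanced flattening give exponents that tend to $\lfloor k/2\rfloor/2$. We show that this limit is optimal for even orders, and that for odd orders it can be improved by exactly $1/12$.

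\begin{theorem}\label{thm:higher}
If $k\ge3$ is odd, then $\max_d\gamma(k,d)=\frac k4-\frac16$, and the maximum is attained for $d=24\cdot6^{(k-3)/2}$. If $k$ is even, then $\sup_d\gamma(k,d)=\frac k4$, and the supremum is not attained.
\end{theorem}
\begin{proof}
For a reflection diagram and $s\in S$, let $k_s\ge1$ be the number of colors $i$ with $s_i=s$. We call $k_s$ the weight of $s$, and put
$$y_s=\frac{k_s}2-\sum_{t\in S\setminus\{s\}}\Big(\frac12-\frac1{m_{st}}\Big)k_t,$$
where $m_{st}$ is the order of $st$. Only the neighbors of $s$ in the Coxeter graph contribute to the sum. If $s_i=s$, then $\sum_j1/m_{ij}=k/2+y_s$. So the diagram contributes the exponent $\frac k4-\frac12\max_sy_s$ in \eqref{eq:main}.

The group $\Sigma_4\times\Sigma_3^{(k-3)/2}$ with all weights 1 has $\max_sy_s=1/3$. The dihedral group of order $2m$ with both weights $k/2$ has $y_s=k/(2m)$, which tends to $0$ as $m\to\infty$.

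For the converse we prove the following claim: \emph{each connected component of the Coxeter graph either contains a node with $y_s\ge1/3$, or consists of two nodes of equal weight.} In the second case $y_s=k_s/m_{st}>0$. If $k$ is odd, then some component has odd total weight, and the second case is impossible for that component. So the claim implies the theorem.

A component with one node has $y_s\ge1/2$. So does a component with two nodes $s,t$ and $k_s>k_t$. Next, suppose that all edges of the component have label 3. Its Cartan matrix is positive definite, so the integer $2k_s-\sum_{t\sim s}k_t$ is positive for some node $s$. For this node, $6y_s=3k_s-\sum_{t\sim s}k_t\ge k_s+1\ge2$.

The remaining types are $B_r$ with $r\ge3$, $F_4$, $H_3$ and $H_4$. Here the component is a path with at least three nodes. One edge $\{a,b\}$ has label 4 or 5, and all other edges have label 3. If the label is 5, then $a$ or $b$ is an end of the path. Suppose that $y_s<1/3$ for all nodes $s$ of the path.

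For $s\ne a,b$, the integer $6y_s=3k_s-\sum_{t\sim s}k_t$ is at most 1. Walk from an end of the path towards $\{a,b\}$. If the node before $s$ is absent or has weight at most $k_s-1$, then the node after $s$ has weight at least $3k_s-(k_s-1)-1=2k_s$. By induction, the weight at least doubles at every step until we reach $a$ or $b$.

We may assume that $k_a\ge k_b$. Then $k_a\ge2$, and a second neighbor of $a$, if there is one, has weight at most $k_a/2$. Therefore
$$y_a\ge\frac5{12}k_a-\Big(\frac12-\frac1{m_{ab}}\Big)k_b.$$
If $m_{ab}=4$, then $y_a\ge k_a/6\ge1/3$. If $m_{ab}=5$ and $k_a>k_b$, then $y_a\ge5/12$. If $m_{ab}=5$ and $k_a=k_b$, then the node $s\in\{a,b\}$ at the end of the path has $y_s=k_a/5\ge2/5$. Each case is a contradiction, and the claim is proved.
\end{proof}

\subsection{The exact optimum for $d=4$}\label{sub:four}
We return to 3-way tensors, with the notation of Subsection~\ref{sub:perm}. Let $p\ge q\ge r\ge2$, and put
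$$\delta_1=(q-1)(r-1),\qquad\delta_2=(p-1)(r-1),\qquad\delta_3=(p-1)(q-1),$$
so that $\delta_1\le\delta_2\le\delta_3$. Define $\|\cdot\|_\flat^4=(R_1+R_2+Q)/3$.

\begin{theorem}\label{thm:four}
The function $\|\cdot\|_\flat$ is a norm, and
\begin{equation}\label{eq:four}
\mu_4(p,q,r)^4=\frac{p+q+r+\min\left\{\delta_1,\ \frac{\delta_1+\delta_2}3,\ \frac{\delta_1+\delta_2+\delta_3}5\right\}}{pqr+2}.
\end{equation}
The three entries of the minimum correspond to the norms $R_1^{1/4}$, $\|\cdot\|_\flat$ and $\|\cdot\|_\#$. In particular, $\|\cdot\|_\#$ is optimal in degree 4 if and only if $3\delta_3\le2(\delta_1+\delta_2)$. Otherwise $\|\cdot\|_\flat$ is strictly better.
\end{theorem}
\begin{proof}
There are five diagrams with 4 vertices, so a normalized invariant form of degree 4 is
$$f=c\|\cdot\|^4+a_1R_1+a_2R_2+a_3R_3+bQ\quad\text{with}\quad c+a_1+a_2+a_3+b=1.$$
Put $\alpha_i=a_i+c$ and $\delta_0=(p-1)(q-1)(r-1)$. Wick's formula gives
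$$(pqr+2)\,\EE\, Q(\cT)=p+q+r\quad\text{and}\quad(pqr+2)\,\EE\, R_i(\cT)=p+q+r+\delta_i.$$
Since $pqr+2=p+q+r+\delta_0+\delta_1+\delta_2+\delta_3$, we get
\begin{equation}\label{eq:Ef}
(pqr+2)\,\EE f(\cT)=p+q+r+c\delta_0+\alpha_1\delta_1+\alpha_2\delta_2+\alpha_3\delta_3.
\end{equation}
This yields the stated values for the three candidates.

\emph{Convexity of the candidates.} We extend the Hessian computation of \cite[Section 4.4]{TGND}. Let $h_f$ be half the coefficient of $\varepsilon^2$ in $f(\cT+\varepsilon\cS)$, so that $f$ is convex if and only if $h_f\ge0$ for all $\cT$ and $\cS$. Put
$$u_i=\|\cT_{(i)}^T\cS_{(i)}\|^2,\qquad v_i=\tr\big((\cT_{(i)}\cS_{(i)}^T)^2\big),\qquad w_i=\|\cT_{(i)}\cS_{(i)}^T\|^2.$$
Let $z_i$ be the value of the tetrahedron with $\cS$ at both ends of an edge of color $i$ and $\cT$ at the other two vertices. Then $|v_i|\le w_i$, and
$$h_{\|\cdot\|^4}=\|\cT\|^2\|\cS\|^2+2(\cT\cdot\cS)^2,\qquad h_{R_i}=u_i+v_i+w_i,\qquad h_Q=z_1+z_2+z_3.$$
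Let $\{i,j,l\}=\{1,2,3\}$ and $\cY=\cT_{(i)}^T\cS_{(i)}$. The tensor $\cY$ has two indices of mode $j$ and two of mode $l$. Let $\tau_j$ and $\tau_l$ be the commuting orthogonal involutions that swap these pairs. We have
$$\cY\cdot\cY=u_i,\qquad\cY\cdot\tau_l\cY=z_j,\qquad\cY\cdot\tau_j\cY=z_l,\qquad\cY\cdot\tau_j\tau_l\cY=v_i.$$
For $\theta,\theta'\in[0,1]$ the operator $(1+\theta\tau_l)(1+\theta'\tau_j)$ is positive semi-definite. Hence $u_i+\theta z_j+\theta'z_l+\theta\theta'v_i\ge0$. Adding $w_i+(1-\theta\theta')v_i\ge0$ gives
$$h_{R_i}+\theta z_j+\theta'z_l\ge0.$$
Taking $\theta=\theta'=0$ shows that $R_1$ is convex. Adding $h_{R_1}+z_2+\frac12z_3\ge0$ and $h_{R_2}+z_1+\frac12z_3\ge0$ shows that $R_1+R_2+Q$ is convex. Summing over $i$ with $\theta=\theta'=1$ recovers the convexity of $\|\cdot\|_\#^4$. By Lemma~\ref{lem:block}, all three candidates are norms.

\emph{The lower bound.} Suppose that $f$ is convex. Write $\e_{ijl}=\e_i\otimes\e_j\otimes\e_l$. We evaluate $h_f$ on three pairs of tensors:
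$$
\begin{array}{|c|c||c|}\hline
\cT&\cS&h_f\\ \hline\hline
\e_{111}&\e_{222}&c\\ \hline
\e_{111}&\e_{122}&c+a_1\\ \hline
\e_{111}+\e_{221}&\e_{122}-\e_{212}&4c+2a_1+2a_2-2b\\ \hline
\end{array}
$$
Among the numbers $u_i,v_i,w_i,z_i$, none is nonzero in the first row, only $u_1=1$ is nonzero in the second, and only $u_1=u_2=2$ and $z_3=-2$ are nonzero in the third. Permuting the modes, we obtain
$$c\ge0,\qquad\alpha_i\ge0,\qquad b\le\alpha_i+\alpha_j\quad(i\ne j).$$
Let $\beta_1\ge\beta_2\ge\beta_3\ge0$ be the numbers $\alpha_i$ in decreasing order. Then
$$1\le1+2c=\alpha_1+\alpha_2+\alpha_3+b\le\beta_1+2\beta_2+2\beta_3=(\beta_1-\beta_2)+3(\beta_2-\beta_3)+5\beta_3.$$
By the rearrangement inequality,
$$\sum_i\alpha_i\delta_i\ge\sum_i\beta_i\delta_i=(\beta_1-\beta_2)\delta_1+(\beta_2-\beta_3)(\delta_1+\delta_2)+\beta_3(\delta_1+\delta_2+\delta_3).$$
The last two displays show that $\sum_i\alpha_i\delta_i$ is at least the minimum in \eqref{eq:four}. Together with \eqref{eq:Ef} and $c\ge0$, this proves \eqref{eq:four}.

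Finally, the third entry of the minimum is at most the second exactly when $3\delta_3\le2(\delta_1+\delta_2)$. In that case $\delta_2\le2\delta_1$, so the second entry is at most the first.
\end{proof}

\begin{example}
In size $n\times n\times n$ the norm $\|\cdot\|_\#$ is exactly optimal in degree 4, so any improvement requires a higher degree. In size $10\times10\times3$ the three entries of the minimum are $18$, $12$ and $23.4$, and $\|\cdot\|_\flat$ is optimal.
\end{example}

\section{Conclusion}
In each fixed degree, finitely many reflection diagrams account for the best polynomial approximation of the spectral norm of a random tensor, up to a factor that does not depend on the size. For 3-way tensors the best exponent is reached by the symmetry group of the tetrahedron, in degree 24.

Several questions remain open. The constant in Theorem~\ref{thm:domination} comes from a compactness argument and is not explicit, so the lower bounds do not cover degrees that grow with the size. We do not know whether $\|\cT\|_\Pi=O(n^{5/12})\,\|\cT\|_\sigma$ holds for all $n\times n\times n$ tensors, which would make Corollary~\ref{cor:distortion} sharp. Lastly, the gradients of $\|\cdot\|_\flat^4$ and $\|\cdot\|_\Pi^{24}$ are amplification maps in the sense of \cite{TGND}. We have not tested them numerically.

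\end{document}
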